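# Near-Optimal Core Shapes Beyond Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study size-constrained Tucker decomposition when the core may occupy any downward-closed set of indices. Such shapes include boxes, sparse grids and low-order interaction models, and they can be polynomially smaller than every tree tensor network of the same accuracy. Higher-order singular vectors do not reveal their factors. Given a tensor of order $N$ and a budget $c$, we find both a shape and its factors in deterministic polynomial time. The output has $O(1/\varepsilon)^{N+1}c$ parameters. Its squared error is at most $1+\varepsilon$ times that of the best $c$-parameter decomposition of any shape, plus an exponentially small additive term. For fixed $N$ and $\varepsilon$, the size overhead is therefore a constant. We also prove that an overhead of $2^{\Omega(N)}$ is necessary unless P = NP.

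## 1 Introduction

A Tucker decomposition compresses a tensor by choosing a basis in each mode and storing some of the coefficients in the resulting product basis. Traditionally, the stored coefficients form a box $[R_1]\times\dots\times[R_N]$. Ghadiri, Fahrbach, Fu and Mirrokni (2023) asked which core shape makes the best use of $c$ parameters. They selected a box by solving a packing problem on higher-order singular values. Its relative squared error is at most $N$ times that of the best box, plus $\varepsilon$.

Restricting the core to a box can cost much more than this factor $N$. A sum of pairwise interactions, such as $f(x,y)+g(y,z)+h(x,z)$ on a grid of side $I$, has $O(I^2)$ parameters but typically needs a box with about $I^3$ entries. Its natural core is a union of three thin boxes. For similar reasons, approximation theory works with hyperbolic crosses and other *downward-closed* index sets, usually in a basis fixed in advance. This suggests a broader form of the core shape problem:

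> *Can an efficient algorithm compete with the best $c$-parameter decomposition over all bases and all downward-closed core shapes?*

Two difficulties arise that are absent for boxes. Already for $N=3$, the number of shapes is exponential in $I$. Moreover, even when the right shape is known, the higher-order singular value decomposition (HOSVD) can return the wrong bases. We overcome both at the price of a constant factor in size.

### 1.1 Our contributions and techniques

Let $\mathrm{OPT}(c)$ be the least squared error of a decomposition of $\mathcal X$ with at most $c$ parameters and a downward-closed core.

1. **Shape selection.** In time polynomial in the input size, $1/\varepsilon$ and $b$, we compute a decomposition $\widehat{\mathcal X}$ with
$$\text{at most }(C/\varepsilon)^{N+1}c\text{ parameters},\qquad \|\mathcal X-\widehat{\mathcal X}\|^2\le(1+\varepsilon)\,\mathrm{OPT}(c)+2^{-b}\|\mathcal X\|^2,$$
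where $C$ is an absolute constant (Theorem 4.4). No assumption is made on $\mathcal X$.

2. **Prescribed shapes.** We match the optimal error of any given shape in the same sense, after stretching the shape by $O(N/\varepsilon)$ in each mode (Theorem 4.3).

3. **Matching hardness.** Unless P = NP, shape selection needs overhead $2^{\Omega(N)}$, and prescribed shapes need stretch $\Omega(N)$ (Theorem 3.2). For fixed $\varepsilon$, the optimal overhead is thus $2^{\Theta(N)}$ and the optimal stretch is $\Theta(N)$.

4. **Separations.** For fixed $N\ge3$ and $\varepsilon$, there are tensors on which our algorithm uses $O(I^2)$ parameters, while every box needs $\Omega(I^N)$ and every tree tensor network needs $\Omega(I^3)$ (Proposition 3.1).

We relax an ordered basis to a *soft flag*, which is a list of positive semidefinite matrices summing to the identity. A coupling argument compares any soft flags with the unknown optimal bases. It splits the excess error into one term for each mode and one term for the shape. Each mode controls its term with an online algorithm, analyzed by two log-determinant potentials. The shape controls its term with a rent-or-buy rule. Finally, we round the soft flags to bases without increasing the error.

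Our guarantees are bicriteria, so they do not improve the factor $N$ for boxes at the exact budget. The constant $C$ and the degree of the running time are large, and we make no claim of practical efficiency.

### 1.2 Related works

**Core shape constraints.** The closest work is Ghadiri et al. (2023), whose question and cost model we adopt. Their factor $N$ comes from the HOSVD bound of De Lathauwer et al. (2000), which Fahrbach and Ghadiri (2025) showed to be tight. Baba and Owhadi (2026) use singular-value scores to search over tree topologies. Cores that are not boxes appear in data compression (Ballester-Ripoll et al., 2020) and in statistical models (Hood and Schein, 2024). For downward-closed sets in fixed bases, see Bungartz and Griebel (2004) and Cohen and DeVore (2015). We know of no earlier approximation guarantee for general shapes with optimized bases.

**Low-rank tensor approximation.** Bicriteria $(1+\varepsilon)$-approximations are known for CP decompositions (Song et al., 2019) and for tensor networks with prescribed ranks (Mahankali et al., 2022). Shapes of the form $\{\mathbf i: i_n\le r_n\text{ for some }n\}$ describe slice rank, which is NP-hard by a reduction from hypergraph vertex cover (Bläser et al., 2021). Our lower bounds also start from covering problems. Tensor scaling is related to slice rank and its relaxations (Bürgisser et al., 2018; Doğan et al., 2026), and it suggested our use of multiplicative updates in each mode.

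**Tools.** We use parallel sums (Anderson and Duffin, 1969) and a regularized shorted operator (Anderson, 1971). Solving offline problems with online learners is a standard method (Arora et al., 2012). So are log-determinant potentials (Hazan et al., 2007) and rent-or-buy rules (Karlin et al., 1988). Our charging of a small subspace against a larger capacity is in the spirit of Frequent Directions (Liberty, 2013).

## 2 Preliminaries

**Notation.** The input is a tensor $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$, given explicitly, with mode-$n$ unfolding $\mathbf X_{(n)}$. Put $I=\max_nI_n$ and $M=\prod_nI_n$. All norms are Frobenius norms, and *error* means squared distance. We write $\mathbf I$ for the identity and $\preceq$ for the positive semidefinite (PSD) order. Multi-indices are compared coordinatewise, and $|\mathbf j|=\sum_nj_n$.

**Core shapes.** A *shape* is a set $\Lambda\subseteq\prod_n[I_n]$ that is downward closed: if $\mathbf i\in\Lambda$ and $\mathbf i'\le\mathbf i$, then $\mathbf i'\in\Lambda$. A *decomposition of shape $\Lambda$* has the form
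$$\sum_{\mathbf i\in\Lambda}g_{\mathbf i}\;\mathbf a^{(1)}_{i_1}\otimes\dots\otimes\mathbf a^{(N)}_{i_N},\qquad \mathbf a^{(n)}_i\in\mathbb R^{I_n}.$$
Let $R_n(\Lambda)$ be the largest $n$-th coordinate in $\Lambda$, or zero if $\Lambda$ is empty. The number of parameters is
$$\mathrm{cost}(\Lambda)=|\Lambda|+\sum_nI_nR_n(\Lambda).$$
For a box, this is the usual size of a Tucker decomposition. Recording $\Lambda$ takes only $O(\log N)$ bits per element, since in lexicographic order each element arises from the previous one by incrementing one coordinate and resetting the later ones.

In each mode, there is an orthonormal basis $\mathbf u_1,\dots,\mathbf u_{I_n}$ with $\mathbf a_i\in\operatorname{span}(\mathbf u_1,\dots,\mathbf u_i)$ for all $i$. Passing to these bases keeps the core supported in $\Lambda$. Hence the optimal error for shape $\Lambda$ is
$$L(\mathcal X,\Lambda)=\min_{\text{orthonormal bases}}\ \sum_{\mathbf i\notin\Lambda}\big\langle\mathcal X,\mathbf u^{(1)}_{i_1}\otimes\dots\otimes\mathbf u^{(N)}_{i_N}\big\rangle^2,$$
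and the minimum is attained. We set $\mathrm{OPT}(c)=\min\{L(\mathcal X,\Lambda):\mathrm{cost}(\Lambda)\le c\}$. For an integer $\lambda\ge1$, the *stretched shape* is
$$\lambda\Lambda=\Big\{\mathbf i\in\prod_n[I_n]:(\lceil i_1/\lambda\rceil,\dots,\lceil i_N/\lambda\rceil)\in\Lambda\Big\}.$$

**Computation.** We describe the algorithms with exact arithmetic and exact symmetric eigendecompositions. Remark 4.5 covers finite precision.

## 3 Reduction to soft flags

### 3.1 Limits of boxes, singular vectors and efficient algorithms

The next two results explain the form of our main theorem. Both are proved in Appendix A.

**Proposition 3.1.** *Let $N\ge3$ and let $J$ be a positive multiple of $4$.*

1. *There is a $J\times\dots\times J$ tensor of order $N$ with $\mathrm{OPT}(2NJ^2)=0$ for which error below $\|\mathcal X\|^2/(3N)$ requires at least $(J/2)^N$ parameters with a box, and at least $(J/2)^3$ with any tree tensor network.*
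2. *There is a $J\times2J\times J$ tensor with $\mathrm{OPT}(10J^2)=0$ for which every decomposition in the HOSVD bases with $|\Lambda|<J^3/32$ has error at least $\|\mathcal X\|^2/(8J)$.*

**Theorem 3.2.** *There are constants $\gamma>0$ and $N_0$ such that the following tasks are NP-hard for every factor $\alpha\ge1$. The input is an integer tensor of fixed order $N$, and $b$ is given in unary.*

1. *For $N\ge N_0$: given $c$, find a decomposition of cost at most $2^{\gamma N}c$ and error at most $\alpha\,\mathrm{OPT}(c)+2^{-b}\|\mathcal X\|^2$.*
2. *For $N\ge5$ and $\lambda\le(N-3)/2$: given $\Lambda$, find a decomposition of shape $\lambda\Lambda$ and error at most $\alpha L(\mathcal X,\Lambda)+2^{-b}\|\mathcal X\|^2$.*

### 3.2 A surrogate loss

The *level* of an index $i$ is $\lfloor\log_2i\rfloor$. Put $h_n=\lfloor\log_2I_n\rfloor$, and call the elements of $\prod_n\{0,\dots,h_n\}$ *cells*. There are at most $M$ cells. When a single mode is under discussion, we omit the index $n$.

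**Definition 3.3.** A *soft flag* in mode $n$ is a list $(\mathbf F_0,\dots,\mathbf F_h)$ of PSD $I_n\times I_n$ matrices with sum $\mathbf I$. Its *tails* are $\mathbf B_k=\sum_{m\ge k}\mathbf F_m$. It has *width $d$* if $\operatorname{tr}(\mathbf I-\mathbf B_k)\le d\,2^k$ for $1\le k\le h$.

An orthonormal basis gives a soft flag in which $\mathbf F_k$ projects onto the basis vectors of level $k$.

Let $F$ consist of one soft flag per mode, and let $\Gamma$ be a downward-closed set of cells. Define the *mass* of a cell and the *surrogate loss* by
$$\mu(\mathbf j)=\big\langle\mathcal X,(\mathbf F^{(1)}_{j_1}\otimes\dots\otimes\mathbf F^{(N)}_{j_N})\mathcal X\big\rangle,\qquad S(F,\Gamma)=\sum_{\mathbf j\notin\Gamma}\mu(\mathbf j).$$
The masses are nonnegative and sum to $\|\mathcal X\|^2$. The *loss matrices* of mode $n$ are
$$\mathbf G_k=\sum_{\mathbf j\notin\Gamma,\ j_n=k}\mathbf X_{(n)}\Big(\bigotimes_{n'\ne n}\mathbf F^{(n')}_{j_{n'}}\Big)\mathbf X_{(n)}^\top .$$
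The complement of $\Gamma$ is upward closed, so $0\preceq\mathbf G_0\preceq\dots\preceq\mathbf G_h$. Summation by parts gives
$$S(F,\Gamma)=\sum_{k=0}^h\operatorname{tr}(\mathbf F_k\mathbf G_k)=\operatorname{tr}\mathbf G_0+\sum_{k=1}^h\operatorname{tr}\big(\mathbf B_k(\mathbf G_k-\mathbf G_{k-1})\big).\tag{1}$$
In particular, $S$ is nondecreasing in the tails of each soft flag.

**Lemma 3.4 (Rounding).** *Suppose every soft flag in $F$ has width $d$, where $d$ is a positive integer. In polynomial time, we can compute a decomposition with error at most $S(F,\Gamma)$ and shape*
$$\{\mathbf i:\text{ some }\mathbf j\in\Gamma\text{ has }i_n\le4d\,2^{j_n}\text{ for all }n\}.$$

*Proof.* Process the modes one at a time, recomputing the loss matrices each time. Let $\mathbf H_k=\mathbf G_k-\mathbf G_{k-1}$. For $1\le k\le h$, let $V_k$ be spanned by the top $\min(d2^m,I_n)$ eigenvectors of $\mathbf H_m$ for $m=1,\dots,k$. Set $V_0=\{0\}$ and $V_{h+1}=\mathbb R^{I_n}$, and let $\mathbf Q_k$ project onto $V_k^\perp$.

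The matrix $\mathbf I-\mathbf B_k$ lies between $0$ and $\mathbf I$ and has trace at most $d2^k$. Ky Fan's maximum principle therefore gives $\operatorname{tr}(\mathbf Q_k\mathbf H_k)\le\operatorname{tr}(\mathbf B_k\mathbf H_k)$. By (1), replacing each $\mathbf F_k$ with $\mathbf Q_k-\mathbf Q_{k+1}$ does not increase $S$.

After all modes are processed, choose orthonormal bases adapted to the chains $V_0\subseteq\dots\subseteq V_{h+1}$. A basis vector in $V_{k+1}\cap V_k^\perp$ has index at most $\dim V_{k+1}\le4d2^k$. So every coefficient of $\mathcal X$ outside the stated shape is counted in $S$. ∎

### 3.3 Comparison with an optimal decomposition

Fix $\theta\in(0,1/I]$. Given an orthonormal basis of one mode, let $\mathbf U_\ell$ be the matrix of its first $2^\ell-1$ vectors.

**Definition 3.5.** The *charge* of this basis against a soft flag $(\mathbf F_k)$ and loss matrices $(\mathbf G_k)$ is
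$$\Delta=\sum_{1\le\ell\le k\le h}\operatorname{tr}(\mathbf C_{k\ell}\mathbf G_k),\qquad \mathbf C_{k\ell}=\mathbf F_k\mathbf U_\ell\big(\mathbf U_\ell^\top\mathbf F_k\mathbf U_\ell+\theta\mathbf I\big)^{-1}\mathbf U_\ell^\top\mathbf F_k .$$

Informally, $\Delta$ is the loss in directions that the soft flag places later than the basis does, weighted by the difference in levels.

For a shape $\Lambda^*$ and an integer $s\ge1$, define the sets of cells
$$\Gamma^*=\{\boldsymbol\ell:(2^{\ell_1},\dots,2^{\ell_N})\in\Lambda^*\},\qquad \Gamma^*_s=\{\mathbf j:\text{ some }\boldsymbol\ell\in\Gamma^*\text{ has }\boldsymbol\ell\le\mathbf j,\ |\mathbf j-\boldsymbol\ell|<s\}.$$
Note that $\Gamma_1^*=\Gamma^*$.

**Lemma 3.6 (Comparison).** *Fix bases attaining $L(\mathcal X,\Lambda^*)$. For any $F$ and $\Gamma$, let $\Delta_n$ be the charge of the $n$-th basis in mode $n$. Then*
$$S(F,\Gamma)\le\mu(\Gamma^*_s\setminus\Gamma)+L(\mathcal X,\Lambda^*)+NI\theta\|\mathcal X\|^2+\frac1s\sum_{n=1}^N\Delta_n .$$

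*Proof.* We couple the levels of $F$ with those of the optimal bases. Fix a mode. Put $\mathbf F_k^{[0]}=\mathbf F_k$, and $\mathbf F_k^{[\ell]}=\mathbf F_k-\mathbf C_{k\ell}$ for $1\le\ell\le k$. Minimizing a quadratic shows that
$$\mathbf x^\top\mathbf F_k^{[\ell]}\mathbf x=\min_{\mathbf y}\ (\mathbf x-\mathbf U_\ell\mathbf y)^\top\mathbf F_k(\mathbf x-\mathbf U_\ell\mathbf y)+\theta\|\mathbf y\|^2.\tag{2}$$
Thus $\mathbf F_k^{[\ell]}$ is PSD and nonincreasing in $\ell$. Define the PSD matrices
$$\mathbf E_{k\ell}=\mathbf F_k^{[\ell]}-\mathbf F_k^{[\ell+1]}\quad(0\le\ell<k),\qquad\mathbf E_{kk}=\mathbf F_k^{[k]}.$$
Telescoping gives
$$\sum_{\ell=0}^k\mathbf E_{k\ell}=\mathbf F_k,\qquad\sum_{\ell=0}^k(k-\ell)\mathbf E_{k\ell}=\sum_{\ell=1}^k\mathbf C_{k\ell}.\tag{3}$$

For cells $\boldsymbol\ell\le\mathbf j$, let
$$\nu(\mathbf j,\boldsymbol\ell)=\Big\langle\mathcal X,\Big(\bigotimes_n\mathbf E^{(n)}_{j_n\ell_n}\Big)\mathcal X\Big\rangle\ge0 .$$
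By (3), $\sum_{\boldsymbol\ell}\nu(\mathbf j,\boldsymbol\ell)=\mu(\mathbf j)$. So $S(F,\Gamma)$ is the total $\nu$-mass of the pairs with $\mathbf j\notin\Gamma$. Each such pair falls in at least one of three classes.

*Pairs with $\mathbf j\in\Gamma_s^*$.* These have mass $\mu(\Gamma_s^*\setminus\Gamma)$.

*Pairs with $|\mathbf j-\boldsymbol\ell|\ge s$.* By (3),
$$\sum_{\mathbf j\notin\Gamma}\sum_{\boldsymbol\ell\le\mathbf j}(j_n-\ell_n)\,\nu(\mathbf j,\boldsymbol\ell)=\Delta_n .$$
By Markov's inequality, these pairs have mass at most $\frac1s\sum_n\Delta_n$.

*Pairs with $\boldsymbol\ell\notin\Gamma^*$.* These have mass at most $S(F',\Gamma^*)$, where $F'$ consists of the soft flags $\mathbf F'_\ell=\sum_{k\ge\ell}\mathbf E_{k\ell}$. Let $\mathbf P_\ell=\mathbf U_\ell\mathbf U_\ell^\top$. Taking $\mathbf y=\mathbf U_\ell^\top\mathbf x$ in (2) bounds the $\ell$-th tail of $F'$, for $\ell\ge1$:
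$$\sum_{k\ge\ell}\mathbf F_k^{[\ell]}\preceq(\mathbf I-\mathbf P_\ell)+I\theta\,\mathbf P_\ell=(1-I\theta)(\mathbf I-\mathbf P_\ell)+I\theta\,\mathbf I .$$
Let $F^*$ consist of the soft flags of the optimal bases. The right side is the tail of a mixture of such a flag with $(0,\dots,0,\mathbf I)$. Since $S$ is monotone in the tails and linear in each soft flag,
$$S(F',\Gamma^*)\le S(F^*,\Gamma^*)+NI\theta\|\mathcal X\|^2.$$
Finally, the vector of levels of each $\mathbf i\in\Lambda^*$ lies in $\Gamma^*$. Hence $S(F^*,\Gamma^*)\le L(\mathcal X,\Lambda^*)$. Adding the three bounds proves the lemma. ∎

## 4 Algorithm

### 4.1 Learning a soft flag online

Lemma 3.6 leads to an online problem in a single mode. In each round, a learner announces a soft flag of small width. It then receives matrices satisfying
$$0\preceq\mathbf G_0\preceq\dots\preceq\mathbf G_h,\qquad\sum_k\operatorname{tr}(\mathbf F_k\mathbf G_k)\le1.\tag{4}$$
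Its goal is to keep the total charge of every fixed basis small. The dependence on $1/\theta$ must be logarithmic, because $\theta$ will be exponentially small.

Our learner stores PSD matrices $\mathbf D_0,\dots,\mathbf D_h$ with sum $\mathbf I$. Initially $\mathbf D_h=\mathbf I$. With
$$\mathbf W_k=\sum_{m=k}^h4^{k-m}\mathbf D_m,$$
it announces $\mathbf F_0=\mathbf W_0$ and $\mathbf F_k=\frac34\mathbf W_k$ for $k\ge1$. The coefficients of each $\mathbf D_m$ add up to one, so this is a soft flag. To *move* a matrix from $\mathbf D_m$ to $\mathbf D_{m'}$ means to subtract it from the first and add it to the second.

> **Algorithm 1: `FlagUpdate`**
>
> **Input:** matrices $\mathbf G_0,\dots,\mathbf G_h$ satisfying (4), integer $\kappa\ge1$.
>
> 1. *Drop.* For every $m\in[h]$, move $32^{-m}\mathbf D_m\mathbf G_m\mathbf D_m$ from $\mathbf D_m$ to $\mathbf D_0$.
> 2. *Lift.* While some $m\in[h]$ has $\operatorname{tr}\mathbf D_{m-1}>\kappa2^m$, move $\mathbf Z=\mathbf D_{m-1}(\mathbf D_{m-1}+\mathbf W_m)^{-1}\mathbf W_m$ from $\mathbf D_{m-1}$ to $\mathbf D_m$.

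The matrices $\mathbf W_k$ always refer to the current state. We call one pass of the loop a *lift into $m$*.

**Lemma 4.1.** *Run Algorithm 1 for $T$ rounds on inputs satisfying (4), which may be chosen adaptively. It performs at most $4I^7+9T$ lifts, and every announced soft flag has width $3\kappa$. For every fixed orthonormal basis, the charges in the $T$ rounds satisfy*
$$\sum_{t=1}^T\Delta^t\le\frac{54\,T}{\kappa}+33\,I^7\ln(3/\theta).$$

*Proof.* There is nothing to prove if $h=0$, so assume $h\ge1$.

**The moves are valid.** Let $p_m=\operatorname{tr}(\mathbf D_m\mathbf G_m)$ at the start of a round. For $m\ge1$ we have $\mathbf D_m\preceq\frac43\mathbf F_m$, so $\sum_{m\ge1}p_m\le\frac43$. Since $\mathbf D_m\mathbf G_m\mathbf D_m\preceq p_m\mathbf D_m$, a drop removes at most $\mathbf D_m/24$ from $\mathbf D_m$.

In a lift, write $\mathbf D=\mathbf D_{m-1}$ and $\mathbf W=\mathbf W_m$. The matrix $\mathbf Z$ is their parallel sum:
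$$\mathbf Z=\mathbf D-\mathbf D(\mathbf D+\mathbf W)^{-1}\mathbf D=\mathbf W-\mathbf W(\mathbf D+\mathbf W)^{-1}\mathbf W .$$
It is symmetric and satisfies $0\preceq\mathbf Z\preceq\mathbf D$ and $\mathbf Z\preceq\mathbf W$. Thus all the $\mathbf D_m$ stay PSD, $\mathbf D_h$ stays positive definite, and $0\prec\mathbf W_k\preceq\mathbf I$ throughout.

**Width.** At the start of each round, $\operatorname{tr}\mathbf D_m\le\kappa2^{m+1}$ for all $m$. For $m=h$ this holds because $I_n<2^{h+1}$. Therefore
$$\operatorname{tr}(\mathbf I-\mathbf B_k)=\sum_{m<k}\operatorname{tr}\mathbf D_m+\sum_{m\ge k}4^{k-m-1}\operatorname{tr}\mathbf D_m\le2\kappa2^k+\kappa2^k .$$

**The first potential bounds the number of lifts.** Give a lift into $m$ the *weight* $w=\operatorname{tr}(\mathbf W_m^{-1}\mathbf Z)$, computed before the move. Since $\mathbf D_{m-1}+\mathbf W_m\preceq\mathbf I$,
$$w=\operatorname{tr}\big(\mathbf D_{m-1}(\mathbf D_{m-1}+\mathbf W_m)^{-1}\big)\ge\operatorname{tr}\mathbf D_{m-1}>\kappa2^m.\tag{5}$$

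We track $\ln\det\mathbf W_k$ for each $k\ge1$. We use two estimates, which follow from the corresponding scalar inequalities:

- Adding $\mathbf Y$ with $0\preceq\mathbf Y\preceq\mathbf W$ raises $\ln\det\mathbf W$ by at least $\frac12\operatorname{tr}(\mathbf W^{-1}\mathbf Y)$.
- Subtracting $\mathbf Y$ with $0\preceq\mathbf Y\preceq\frac35\mathbf W$ lowers it by at most $2\operatorname{tr}(\mathbf W^{-1}\mathbf Y)$.

A drop subtracts $\mathbf Y=\sum_{m\ge k}4^{k-m}32^{-m}\mathbf D_m\mathbf G_m\mathbf D_m$ from $\mathbf W_k$. The relation $4^{k-m}\mathbf D_m\preceq\mathbf W_k$ implies $4^{k-m}\mathbf D_m\mathbf W_k^{-1}\mathbf D_m\preceq\mathbf D_m$. Hence
$$\operatorname{tr}(\mathbf W_k^{-1}\mathbf Y)\le\sum_{m\ge k}32^{-m}p_m\le\tfrac1{24},$$
and the potential falls by at most $2\sum_{m\ge k}32^{-m}p_m$.

A lift into $m<k$ leaves $\mathbf W_k$ unchanged. A lift into $k$ raises the potential by at least $w/2$. A lift into $m>k$ subtracts $\mathbf Y=3\cdot4^{k-m}\mathbf Z$. Since
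$$\mathbf W_k\succeq4^{k-m}(4\mathbf D_{m-1}+\mathbf W_m),$$
we have $\mathbf Y\preceq\frac35\mathbf W_k$ and $\operatorname{tr}(\mathbf W_k^{-1}\mathbf Y)\le3w$. So this lift lowers the potential by at most $6w$.

The potential is never positive, and it starts at a value of at least $-Ih\ln4\ge-I^2$. At any moment, let $w_m$ be the total weight of the lifts into $m$ so far. Then
$$\tfrac12w_k\le I^2+2\sum_t\sum_{m\ge k}32^{-m}p_m^t+6\sum_{m>k}w_m .$$
Multiply by $32^k$ and sum over $k\in[h]$. Writing $\Psi=\sum_k32^kw_k$ and using $32^h\le I^5$, we get
$$\tfrac12\Psi\le\tfrac{32}{31}\big(I^7+\tfrac83T\big)+\tfrac6{31}\Psi,\qquad\text{so}\qquad\Psi\le4I^7+9T.\tag{6}$$
By (5), the number $z_m$ of lifts into $m$ is at most $w_m/(\kappa2^m)$. This proves that the loops terminate and gives the stated bound on the number of lifts.

**The second potential tracks the fixed basis.** For $1\le\ell\le m\le h$, put
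$$\mathbf A_{\ell m}=\mathbf U_\ell^\top\mathbf W_m\mathbf U_\ell+\theta\mathbf I,\qquad a_{\ell m}=\operatorname{tr}\big(\mathbf A_{\ell m}^{-1}\mathbf U_\ell^\top\mathbf D_m\mathbf G_m\mathbf D_m\mathbf U_\ell\big),$$
where $a_{\ell m}$ is evaluated at the start of a round. The matrix $\mathbf A_{\ell m}$ has order less than $2^\ell$, and its eigenvalues lie in $[\theta,1+\theta]$.

By concavity of $\ln\det$, a drop lowers $\ln\det\mathbf A_{\ell m}$ by at least $32^{-m}a_{\ell m}$. A lift into $m$ at most doubles $\mathbf A_{\ell m}$, so it raises this potential by at most $2^\ell$. No other lift raises it. Consequently,
$$\sum_ta^t_{\ell m}\le32^m2^\ell\big(\ln(1+1/\theta)+z_m\big).$$
Summing over $\ell\le m$ and then over $m$ gives
$$\sum_t\sum_{\ell\le m}a^t_{\ell m}\le3I^6\ln(1+1/\theta)+2\Psi/\kappa.\tag{7}$$

**Bounding the charge.** Fix a round and $1\le\ell\le k$. We have $\mathbf F_k=\frac34\mathbf W_k$ and $\mathbf U_\ell^\top\mathbf F_k\mathbf U_\ell+\theta\mathbf I\succeq\frac34\mathbf A_{\ell k}$. Thus
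$$\operatorname{tr}(\mathbf C_{k\ell}\mathbf G_k)\le\tfrac34\big\|\mathbf A_{\ell k}^{-1/2}\mathbf U_\ell^\top\mathbf W_k\mathbf G_k^{1/2}\big\|^2 .$$
For $m\ge k$, we have $\mathbf A_{\ell k}\succeq4^{k-m}\mathbf A_{\ell m}$ and $\mathbf G_k\preceq\mathbf G_m$. Hence
$$\big\|\mathbf A_{\ell k}^{-1/2}\mathbf U_\ell^\top(4^{k-m}\mathbf D_m)\mathbf G_k^{1/2}\big\|\le2^{k-m}\sqrt{a_{\ell m}} .$$
Expand $\mathbf W_k$, and apply the triangle inequality and then Cauchy–Schwarz:
$$\operatorname{tr}(\mathbf C_{k\ell}\mathbf G_k)\le\tfrac34\Big(\sum_{m\ge k}2^{k-m}\sqrt{a_{\ell m}}\Big)^2\le\tfrac32\sum_{m\ge k}2^{k-m}a_{\ell m}.$$
Summing over $k$ and $\ell$ gives $\Delta\le3\sum_{\ell\le m}a_{\ell m}$. The lemma now follows from (6) and (7). ∎

### 4.2 Warm-up: A prescribed shape

We now run one learner in each mode. Given $\varepsilon\in(0,1]$, an integer $b\ge1$ and $s\in[N]$, set
$$\delta=\frac\varepsilon6,\qquad\theta=\frac{2^{-b}}{2NI},\qquad\kappa=\Big\lceil\frac{54N}{s\delta}\Big\rceil,\qquad T=\Big\lceil\frac{M+33NI^7\ln(3/\theta)}{\delta}\Big\rceil.\tag{8}$$

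Round $t$ uses a downward-closed set of cells $\Gamma^t$. The learners announce $F^t$, and we compute the masses $\mu^t$ and the loss $S^t=S(F^t,\Gamma^t)$. Each learner then receives its loss matrices divided by $S^t$. These satisfy (4) by (1).

If $S^t=0$, we stop, and Lemma 3.4 gives an exact decomposition. In the error analysis, we may therefore assume that every $S^t$ is positive. The process takes time $\mathrm{poly}(M,N,1/\varepsilon,b)$, since there are at most $M$ cells and Lemma 4.1 bounds the number of lifts.

**Lemma 4.2.** *Suppose that a shape $\Lambda^*$ satisfies*
$$\sum_{t=1}^T\frac{\mu^t(\Gamma_s^*\setminus\Gamma^t)}{S^t}\le\delta T+M.\tag{9}$$
*Then $\min_tS^t\le(1+\varepsilon)L(\mathcal X,\Lambda^*)+2^{-b}\|\mathcal X\|^2$.*

*Proof.* Apply Lemma 3.6 in round $t$, divide by $S^t$, and sum over $t$. The charge is linear in the loss matrices, so Lemma 4.1 bounds $\sum_t\Delta_n^t/S^t$. We obtain
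$$T\le\delta T+M+T\,\frac{L(\mathcal X,\Lambda^*)+2^{-b-1}\|\mathcal X\|^2}{\min_tS^t}+\frac Ns\Big(\frac{54T}\kappa+33I^7\ln(3/\theta)\Big).$$
By (8), the terms on the right that do not involve $\min_tS^t$ add up to at most $3\delta T=\varepsilon T/2$. Rearranging and using $(1-\varepsilon/2)^{-1}\le1+\varepsilon\le2$ proves the claim. ∎

**Theorem 4.3.** *Given $\mathcal X$, a shape $\Lambda$, $\varepsilon\in(0,1]$ and $b\ge1$, we can compute in time $\mathrm{poly}(M,N,1/\varepsilon,b)$ a decomposition of shape $\lambda\Lambda$, where $\lambda=O(N/\varepsilon)$, with error at most $(1+\varepsilon)L(\mathcal X,\Lambda)+2^{-b}\|\mathcal X\|^2$.*

*Proof.* Take $\Lambda^*=\Lambda$ and $s=1$, and use $\Gamma^t=\Gamma^*$ in every round. The left side of (9) is zero. Apply Lemma 3.4 with $d=3\kappa$ to the round of least loss. The resulting shape is contained in $12\kappa\Lambda$. ∎

### 4.3 Choosing the shape under a budget

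**Algorithm description.** When the shape is unknown, we start with no cells and buy them as needed. A cell outside the current set pays rent equal to its share of the current loss. It is bought when its total rent reaches a price proportional to its volume $2^{|\mathbf j|}$. To control the cost of the factors, we buy only *eligible* cells, meaning those with $I_n2^{j_n}\le2^Nc$ for all $n$.

We also take $s=N$ instead of $s=1$. This makes $\kappa$ independent of $N$ and, for fixed $\varepsilon$, reduces the overhead from $N^{O(N)}$ to $2^{O(N)}$.

> **Algorithm 2: `ShapeSolver`**
>
> **Input:** tensor $\mathcal X$, budget $c\ge1$, $\varepsilon\in(0,1]$, integer $b\ge1$.
>
> 1. Set the parameters (8) with $s=N$. Initialize the $N$ learners. Set $\Gamma^1=\emptyset$ and $y(\mathbf j)=0$ for all cells.
> 2. For $t=1,\dots,T$:
>    - (a) Compute $\mu^t$, $S^t$ and the loss matrices of $(F^t,\Gamma^t)$. If $S^t=0$, go to step 3.
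>    - (b) In each mode, call `FlagUpdate` on the loss matrices divided by $S^t$.
>    - (c) For each $\mathbf j\notin\Gamma^t$, add $\mu^t(\mathbf j)/S^t$ to $y(\mathbf j)$.
>    - (d) Buy every eligible cell with $y(\mathbf j)\ge\delta T\,2^{|\mathbf j|}/(16^Nc)$. Let $\Gamma^{t+1}$ be the downward closure of all cells bought so far.
> 3. Apply Lemma 3.4 with $d=3\kappa$ to the pair $(F^t,\Gamma^t)$ of least loss, and return the result.

**Theorem 4.4.** *There is an absolute constant $C$ such that Algorithm 2 returns, in time $\mathrm{poly}(M,N,1/\varepsilon,b)$, a decomposition $\widehat{\mathcal X}$ whose shape $\Lambda$ and error satisfy*
$$\mathrm{cost}(\Lambda)\le(C/\varepsilon)^{N+1}c,\qquad\|\mathcal X-\widehat{\mathcal X}\|^2\le(1+\varepsilon)\,\mathrm{OPT}(c)+2^{-b}\|\mathcal X\|^2 .$$

*Proof.* **Size.** The rents in one round add up to one, so $\sum_{\mathbf j}y(\mathbf j)\le T$. The bought cells therefore have total volume at most $16^Nc/\delta$. The output shape is a union of boxes with sides at most $12\kappa2^{j_n}$, one for each cell $\mathbf j$ bought before the selected round. Using eligibility to bound the cost of the factors,
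$$\mathrm{cost}(\Lambda)\le(12\kappa)^N\frac{16^Nc}\delta+12\kappa N2^Nc .$$
Since $\kappa\le325/\varepsilon$, this has the stated form.

**Error.** Let $\Lambda^*$ attain $\mathrm{OPT}(c)$. By Lemmas 3.4 and 4.2, it suffices to verify (9).

For $\boldsymbol\ell\in\Gamma^*$, the integer points of $\prod_n(2^{\ell_n-1},2^{\ell_n}]$ lie in $\Lambda^*$, and there are at least $2^{|\boldsymbol\ell|-N}$ of them. These sets are disjoint, so $\Gamma^*$ has total volume at most $2^Nc$.

Every cell of $\Gamma_N^*$ has the form $\boldsymbol\ell+\mathbf d$ with $\boldsymbol\ell\in\Gamma^*$, $\mathbf d\ge0$ and $|\mathbf d|<N$. There are $\binom{2N-1}{N}\le4^N$ such vectors $\mathbf d$, and each multiplies volume by at most $2^N$. Hence
$$\sum_{\mathbf j\in\Gamma_N^*}2^{|\mathbf j|}\le16^Nc.\tag{10}$$
Every $\mathbf j\in\Gamma_N^*$ is eligible, because $I_n2^{j_n}\le2^NI_nR_n(\Lambda^*)\le2^Nc$.

An eligible cell pays at most one unit of rent per round, and it stops paying once it reaches its price. By (10), the final rents satisfy
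$$\sum_t\frac{\mu^t(\Gamma_N^*\setminus\Gamma^t)}{S^t}=\sum_{\mathbf j\in\Gamma_N^*}y(\mathbf j)\le\sum_{\mathbf j\in\Gamma_N^*}\Big(\frac{\delta T\,2^{|\mathbf j|}}{16^Nc}+1\Big)\le\delta T+M .$$
This is (9). ∎

**Remark 4.5 (Finite precision).** Polynomially many bits suffice for rational inputs. Lifts never decrease $\mathbf D_h$, and a drop retains at least $\frac{23}{24}\mathbf D_h$. So $\mathbf W_k\succeq4^{-h}2^{-T}\mathbf I$ throughout. After each drop or lift, replace the state by rational PSD matrices that sum to $\mathbf I$ and lie within $2^{-p}$ of it. For a sufficiently large polynomial $p$, this changes each potential in Lemma 4.1 by an exponentially small total amount, which the slack in the constants absorbs. Lemma 3.4 needs only rational subspaces that attain the Ky Fan bound up to $2^{-p}\|\mathcal X\|^2$. Increasing $b$ by one absorbs that error.

## 5 Error tolerances and sums of Tucker decompositions

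Compression is often specified by a tolerance rather than a budget. In that form, the additive error term disappears.

**Corollary 5.1.** *Let $\mathcal X\neq0$ and $\tau\in(0,1)$, and let $c^*$ be the least cost of a decomposition with error at most $\tau\|\mathcal X\|^2$. In time $\mathrm{poly}(M,N,1/\varepsilon,\log(1/\tau))$, we can find a decomposition with error at most $(1+2\varepsilon)\tau\|\mathcal X\|^2$ and cost at most $2(C/\varepsilon)^{N+1}c^*$.*

*Proof.* Choose $b$ with $2^{-b}\le\varepsilon\tau$. Run Algorithm 2 for $c=1,2,4,\dots$ until the error bound holds. This happens for some $c<2c^*$. ∎

Our benchmark also covers block term decompositions (De Lathauwer, 2008), which are sums of Tucker decompositions with unrelated factors and ranks.

**Corollary 5.2.** *Run Algorithm 2 with budget $K^Nc$. Its error is at most $(1+\varepsilon)\|\mathcal X-\mathcal Y\|^2+2^{-b}\|\mathcal X\|^2$ for every sum $\mathcal Y$ of $K$ decompositions of arbitrary shapes and total cost at most $c$.*

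*Proof.* Let the shapes be $\Lambda_1,\dots,\Lambda_K$. In each mode, put the $i$-th factor vector of term $k$ at position $K(i-1)+k$, and fill unused positions with zero. Choose an orthonormal basis whose first $\min(j,I_n)$ vectors span a space containing the first $j$ listed vectors, for every $j$. In these bases, $\mathcal Y$ has the stretched shape $K(\Lambda_1\cup\dots\cup\Lambda_K)$, whose cost is at most $K^Nc$. Apply Theorem 4.4. ∎

## A Missing analysis from Section 3

### A.1 Proof of Proposition 3.1

We use one consequence of the Eckart–Young theorem. If a matrix contains an $m\times m$ identity submatrix, then every approximation of rank $r$ has error at least $m-r$.

**Part 1.** Number the modes cyclically. For each $n\in[N]$ and $2\le i\le J$, put a one at the position that has index $i$ in modes $n$ and $n+1$, and index $1$ elsewhere. All other entries are zero. Then $\|\mathcal X\|^2=N(J-1)$. The support lies in a union of $N$ boxes of size $J^2$, so $\mathrm{OPT}(2NJ^2)=0$.

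Every bipartition of the modes separates some pair $n,n+1$. The corresponding matricization therefore contains an identity submatrix of order $J-1$. Rank at most $J/2$ across this bipartition forces error at least $J/2-1\ge\|\mathcal X\|^2/(3N)$.

A more accurate approximation thus has rank above $J/2$ across every bipartition. As a box, it has at least $(J/2)^N$ core entries. As a tree network, it has a node where the paths between three of the modes meet, and this node has at least $(J/2)^3$ entries.

**Part 2.** Let $\boldsymbol\Sigma=\operatorname{diag}(J^2+J,\dots,J^2+1)$ and $\mathbf A=(\boldsymbol\Sigma-J\mathbf 1\mathbf 1^\top)^{1/2}$. Set $x_{i,j,1}=a_{ij}$ and $x_{i,J+k,k}=1$ for $i,j,k\in[J]$, with all other entries zero.

The first group of entries has the factor $\mathbf e_1$ in mode 3. The second has the factor $\mathbf 1$ in mode 1. So $\mathcal X$ has an exact decomposition of shape $\{\mathbf i:i_1=1\text{ or }i_3=1\}$, whose cost is at most $10J^2$.

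Since $\mathbf X_{(1)}\mathbf X_{(1)}^\top=\boldsymbol\Sigma$, the HOSVD basis of mode 1 is the standard basis, up to signs. If $|\Lambda|<J^3/32$, then $(J/2,J/4,J/4)\notin\Lambda$. Every slice $i_1\ge J/2$ of the approximation then has rank below $J/2$. The corresponding slice of $\mathcal X$ contains an identity submatrix of order $J$. The error is therefore at least $J^2/4$, while $\|\mathcal X\|^2\le2J^3$. ∎

### A.2 Hardness

Say that a set $E\subseteq\prod_{n=1}^k[J_n]$ *fits* a shape $\Lambda$ if some permutations of the $k$ index sets map $E$ into $\Lambda$. Let $\operatorname{vol}(E)$ be the least size of a shape that $E$ fits.

Given an orthonormal basis in each of these $k$ modes, define the vector $\boldsymbol\beta(\mathbf i)\in\mathbb R^E$ by
$$\beta_e(\mathbf i)=\prod_n\mathbf u^{(n)}_{i_n}(e_n).$$

**Lemma A.1.** *If $\sum_{\mathbf i\notin\Lambda}\|\boldsymbol\beta(\mathbf i)\|^2<1$, then $E$ fits $\Lambda$.*

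*Proof.* The sum is linear in each of the doubly stochastic matrices $(\mathbf u_i^{(n)}(j)^2)_{ij}$. By Birkhoff's theorem, we can replace them one at a time by permutation matrices without increasing the sum. The sum then counts the elements of $E$ mapped outside $\Lambda$, so it is zero. ∎

We use two published results.

- It is NP-hard to distinguish $v$-vertex graphs that have an independent set of size at least $0.24v$ from those in which every independent set has size at most $0.07v$. This follows from the gap of Dinur and Safra (2005) with bias $1/4$, which is $1/4-\epsilon$ versus $1/16+\epsilon$.
- For fixed $k\ge4$, it is NP-hard to approximate the minimum size of a vertex cover in a $k$-partite $k$-uniform hypergraph, with the partition given, within a factor $k/2-1$ (Guruswami et al., 2015).

Below, $\mathcal T_e$ denotes the standard basis tensor at position $e$.

*Proof of Theorem 3.2, part 1.* We build a constant gap for $\operatorname{vol}$, amplify it by taking products, and transfer it to tensors.

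**A constant gap.** Given a graph on $[v]$, put $k=100$. Let $E_0\subseteq[v]^k$ be the set of tuples that contain two adjacent vertices.

In the YES case, order a large independent set last in every mode. The box formed by these last positions misses $E_0$, and its complement is a shape. Hence
$$\operatorname{vol}(E_0)\le(1-0.24^k)v^k .$$

In the NO case, suppose that $E_0$ fits $\Lambda$, and take $\mathbf i\notin\Lambda$. Let $A_n$ be the set of vertices at positions $i_n,\dots,v$ in mode $n$. These sets are nonempty and $\prod_nA_n$ misses $E_0$. So the vertices lying in two or more of the $A_n$ form an independent set. It follows that
$$\sum_n(v-i_n+1)=\sum_n|A_n|\le0.07kv+v=0.08kv .$$
The number of positive integer $k$-tuples with sum at most $0.08kv$ is $\binom{\lfloor0.08kv\rfloor}{k}\le(0.22v)^k$. Hence
$$\operatorname{vol}(E_0)\ge(1-0.22^k)v^k .$$
Let $\rho=(1-0.22^k)/(1-0.24^k)>1$.

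**Amplification.** Let $p=\lfloor(N-2)/k\rfloor$ and $E=E_0^p\subseteq[v]^{kp}$. The downward closure of a product is the product of the downward closures, so $\operatorname{vol}(E)=\operatorname{vol}(E_0)^p$. With $Y=(1-0.24^k)^pv^{kp}$, the YES case gives $\operatorname{vol}(E)\le Y$ and the NO case gives $\operatorname{vol}(E)\ge\rho^pY$.

**The tensor.** Number the elements of $E$ from $1$ to $m$. Give the $a$-th element $e$ the shift $s_e=a+2ma^2$. The sum of two shifts determines the unordered pair of elements. Let $q$ be the least multiple of $16$ exceeding $2\max_es_e$, and let $\mathbf P$ be the $q\times q$ cyclic shift matrix. Define
$$\mathcal X=\sum_{e\in E}\mathcal T_e\otimes\mathbf P^{s_e},\qquad c=\lfloor2Yq^2\rfloor .$$
Append modes of dimension one to reach order $N$, and choose $b$ so that $2^{-b}\|\mathcal X\|^2<q/2$. For fixed $N$, this instance has polynomial size.

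In the YES case, there is an exact decomposition of cost at most $Yq^2+kpv^2+2q^2+k$. This is at most $c$ for large $v$, so $\mathrm{OPT}(c)=0$.

In the NO case, consider a decomposition of shape $\Lambda$, written in orthonormal bases, with error below $q/2$. Let $\Lambda'=\{\mathbf i:(\mathbf i,q/16,q/16)\in\Lambda\}$. For $\mathbf i\notin\Lambda'$, the core slice at $\mathbf i$ is supported on fewer than $q/16$ rows together with fewer than $q/16$ columns. Its rank is therefore at most $q/8$.

The corresponding slice of $\mathcal X$ has the singular values $\sigma_j$ of the circulant matrix $\mathbf K=\sum_e\beta_e(\mathbf i)\mathbf P^{s_e}$. This matrix is normal, and pairwise sums of shifts are distinct modulo $q$. Thus
$$\sum_j\sigma_j^2=q\|\boldsymbol\beta(\mathbf i)\|^2,\qquad\sum_j\sigma_j^4=\|\mathbf K^2\|^2\le2q\|\boldsymbol\beta(\mathbf i)\|^4 .$$
By Cauchy–Schwarz, the largest $q/8$ values $\sigma_j^2$ sum to at most $\frac q2\|\boldsymbol\beta(\mathbf i)\|^2$. So this slice contributes error at least $\frac q2\|\boldsymbol\beta(\mathbf i)\|^2$.

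Lemma A.1 now shows that $E$ fits $\Lambda'$. Therefore
$$|\Lambda|\ge(q/16)^2|\Lambda'|\ge\rho^pc/512 .$$
Choose $\gamma$ and $N_0$ so that $2^{\gamma N}<\rho^p/512$ for all $N\ge N_0$. An algorithm for the stated task has error below $q/2$ in the YES case and at least $q/2$ in the NO case, so it distinguishes them. ∎

*Proof of Theorem 3.2, part 2.* Let $k=N-1$, and let $E\subseteq\prod_{n=1}^k[J_n]$ be the edge set of a $k$-partite hypergraph. Set $\mathcal X=\sum_{e\in E}\mathcal T_e\otimes\mathbf e_e$, where the last mode is indexed by $E$. Choose $b$ with $2^{-b}|E|<1$. For each $\mathbf r\in\prod_n\{0,\dots,J_n\}$, run the algorithm on the shape
$$\Lambda_{\mathbf r}=\{\mathbf i:i_n\le r_n\text{ for some }n\le k\}.$$

If some cover has $r_n$ vertices in part $n$ for every $n$, then $L(\mathcal X,\Lambda_{\mathbf r})=0$, and the returned error is below one.

Conversely, $\lambda\Lambda_{\mathbf r}=\Lambda_{\lambda\mathbf r}$. A decomposition of this shape has error at least the sum of $\|\boldsymbol\beta(\mathbf i)\|^2$ over those $\mathbf i$ with $i_n>\lambda r_n$ for all $n\le k$. By Lemma A.1, error below one implies a cover of size at most $\lambda|\mathbf r|$.

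The least $|\mathbf r|$ for which the returned error is below one therefore approximates the cover number within a factor $\lambda\le k/2-1$. ∎
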